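# Near-Linear-Time Approximation of Normalized Lipschitz GNNs, from Distance-Enhanced to Higher-Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance-enhanced, subgraph and higher-order graph neural networks (GNNs) are more expressive than message passing, but they keep a state for every pair or tuple of nodes. In this paper, we show that their node outputs can be approximated without constructing these states. We consider any fixed network built from sums, products and Lipschitz activations that vanish at zero, whose input matrices can be applied to a vector in linear time. On every graph with $n$ nodes and $e$ edges, a randomized algorithm evaluates such a network in time $\tilde O((n+e)/\varepsilon^2)$. The error at every node is at most $\varepsilon$ times an explicit envelope of the network. Depth and tensor order affect only the constant and the logarithmic factors in the running time. Under random-walk normalization the envelope is bounded independently of the graph, so the error is additive. This applies to distance-enhanced GNNs, to node-marking subgraph GNNs with mean aggregation, and to normalized provably powerful graph networks (PPGNs) of every fixed order. For black-box activations, the factor $n/\varepsilon^2$ is optimal when $\sqrt{\ln n/n}\le\varepsilon\le1/12$. Under the Orthogonal Vectors Hypothesis, the additive guarantee extends neither to Hölder activations nor to polynomially small error in near-linear time.

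## 1 Introduction

Message-passing GNNs scale to large graphs, but their distinguishing power is bounded by the 1-Weisfeiler-Lehman (1-WL) test. Distance-enhanced GNNs (DE-GNNs) pass this bound by letting each message depend on a distance feature of its endpoints (Li et al., 2020; Zhang et al., 2023; 2024). Subgraph GNNs (Bevilacqua et al., 2022) and PPGNs (Maron et al., 2019) go further and update a state for each pair or tuple. Direct evaluation of any of these models takes at least quadratic time.

SDE-GNN (Anonymous) aims to keep the power of DE-GNNs at linear cost. It weights messages by a nonlinear function of the entries of adjacency powers, computes the linear part exactly, and compresses the rest to rank $p$. Its expressiveness theorems concern uncompressed distances, and it gives no bound on the compression error. That error can in fact stay constant until $p$ is linear in $n$ (Section 3.2). This leaves the motivating question open: can a nonlinear distance-aware layer be evaluated, with a guarantee, in near-linear time on every graph?

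We answer this question for Lipschitz nonlinearities, and our answer extends to deep networks of any fixed tensor order. Instead of compressing a tensor to low rank, we maintain a procedure that lists its heavy entries after an arbitrary reweighting of the nodes. We prove that such procedures can be composed through all the operations of a network. Our contributions are the following.

- **General algorithm.** Every fixed expression made of sums, products and Lipschitz activations vanishing at zero can be approximated relative to its envelope. The cost is that of $\tilde O(\varepsilon^{-2})$ matrix-vector products (Theorem 1).

- **Scalable expressive GNNs.** Fixed normalized Lipschitz DE-GNNs, node-marking subgraph GNNs and PPGNs can be approximated at all nodes in time $\tilde O((n+e)\varepsilon^{-2})$. No bound on degrees, rank or spectral gap is needed (Theorem 2).

- **Limits.** The dependence on $\varepsilon$ is optimal for black-box activations, in the range given above. Under standard hardness hypotheses, three natural strengthenings of the guarantee are impossible (Theorem 3).

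## 2 Related Works

Several methods use randomness to obtain structural information cheaply. Velingker et al. (2023) sketch resistance embeddings, and Sketch-GNN (Ding et al., 2022) sketches ordinary message passing with polynomial activations. PEARL (Kanatsoulis et al., 2025) averages a message-passing network over random inputs, with a sample size independent of the graph. Peltonen et al. (2026) use random probes to recover diagonal entries of graph operators. Our goal is different: we approximate a prescribed network whose states live on pairs or tuples. We describe networks in a variant of the tensor language of Geerts & Reutter (2022).

Our tools come from streaming algorithms. We use heavy-hitter sketches (Charikar et al., 2004; Pagh, 2013; Larsen et al., 2016). Division by uniform random numbers comes from priority and precision sampling (Duffield et al., 2007; Andoni et al., 2011). Estimating neighborhood sizes through extreme random ranks is due to Cohen (1997). Sketches for sums of functions of coordinates (Braverman & Ostrovsky, 2010), cascaded norms (Jayram & Woodruff, 2009) and entrywise transformed matrices (Liang et al., 2020) are the closest earlier results. They already handle many single layers of the form $f(P)x$. Our rate uses multilevel Monte Carlo (Giles, 2008), which Syed & Wang (2023) applied to nested expectations whose conditional laws can be sampled.

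To our knowledge, the closure theorem is new. It lets the implicit output of one nonlinear layer be multiplied, summed and transformed again, for all nodes at once, without worsening the exponent of $\varepsilon$.

Table 1: Time to compute all node outputs of a fixed network, under the assumptions of Theorem 2.

| Model | Direct, exact | This paper, approximate |
|---|---|---|
| DE-GNN with adjacency powers | $O(ne+n^2)$ | $\tilde O((n+e)\varepsilon^{-2})$ |
| Node-marking subgraph GNN | $O(ne+n^2)$ | $\tilde O((n+e)\varepsilon^{-2})$ |
| PPGN of order $r$ | $O(n^{r+1})$ | $\tilde O((n+e)\varepsilon^{-2})$ |

## 3 Methodology

Section 3.1 defines the networks, and Section 3.2 explains how to evaluate them.

### 3.1 Lipschitz Tensor Expressions

**Notation.** The graph has node set $V$, adjacency matrix $A$, degree matrix $D$ and no isolated nodes. We write $W=D^{-1}A$ and $\tilde A=D^{-1/2}AD^{-1/2}$. The identity and all-ones matrices are $I$ and $J$. We count arithmetic operations on real numbers, including taking powers and drawing uniform random numbers.

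**Overall framework.** An *expression* $T$ has a nonempty set $\mathcal I$ of indices. It defines a tensor $T:V^{\mathcal I}\to\mathbb R$ and a nonnegative tensor $K$ of the same shape, called its *envelope*. Fix a cost parameter $\tau\ge n$. The *atoms*, whose envelopes are their absolute values, are:

- explicit vectors in $\mathbb R^V$;
- matrices $P^{\langle\theta\rangle}$ with entries $\operatorname{sign}(P_{uv})|P_{uv}|^\theta$, where $0<\theta\le2$ and both $P$ and $P^\top$ can be applied to a vector in time $\tau$;
- indicators that the shortest-path distance of $u$ and $v$ is at most $\rho$, where $\rho(n+e)\le\tau$.

Expressions are combined by three rules.

1. **Activation.** If $T_1,\dots,T_c$ have the same indices, form $T(\mathbf v)=f(\mathbf v;T_1(\mathbf v),\dots,T_c(\mathbf v))$. We require $f(\mathbf v;0)=0$ and $|f(\mathbf v;y)-f(\mathbf v;y')|\le L\|y-y'\|_1$ for a known $L$. The function may depend arbitrarily on the tuple $\mathbf v$, provided it can be evaluated in polylogarithmic time. The envelope is $L(K_1+\dots+K_c)$.

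2. **Product.** If $T_1$ and $T_2$ share an index $j$, called the *pivot*, form $T_1T_2$. The envelope is $K_1\bar K_2$, where $\bar K_2$ is $K_2$ summed over the shared indices other than $j$.

3. **Sum.** If $T_1$ has at least two indices, sum over one of them. The envelope is summed in the same way.

By induction, $|T|\le K$. For example, the distance-aware layer

$$y_u=\sum_{v\in V}f(d_{uv})\,x_v,\qquad d_{uv}=(M^0_{uv},\dots,M^k_{uv}),\quad M\in\{W,\tilde A\},\tag{1}$$

with $f(0)=0$ has envelope $L\sum_{i=0}^kM^i|x|$. The uncompressed SDE-GNN layer is the case where $M=\tilde A$ and $f$ is a polynomial. Clipping the arguments to $[0,1]$ makes a polynomial Lipschitz without changing the layer.

**Normalization.** An expression is *normalized at index $i$* if the sum of $K$ over all other indices is bounded by a constant independent of the graph. The matrices $W^k$ and $J/n$ are normalized at their row index, and bounded vectors are normalized. Activations with fixed $L$ and sums over indices other than $i$ preserve the property. So does multiplication by an expression that is normalized at the pivot.

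**Illustration of expressive advantages.** Consider the normalized ReLU layer $y_u=\sum_v\min(W_{uv},W^2_{uv})$, and let $d\ge2$. On two disjoint $(d+1)$-cliques it equals $1-1/d$. On a $d$-regular bipartite graph with the same number of nodes it equals $0$. These graphs are 1-WL equivalent, and the margin is at least $1/2$ although the distance features tend to zero as $d$ grows. Thus additive error can preserve distinctions beyond 1-WL, and small entries cannot simply be discarded.

### 3.2 Efficient Evaluation

**Failure of low-rank compression.** Take $n/5$ disjoint edges and $n/5$ disjoint triangles. The entrywise square of $\tilde A$ multiplies the indicator of an edge by $1$ and that of a triangle by $1/2$. A linear filter $g(\tilde A)$ multiplies both by $g(1)$. Hence $g(\tilde A)+R$, for any $R$ of rank $p$, has error at least $\|x\|_2/4$ on a subspace of inputs $x$ of dimension at least $n/5-p$.

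**Weighted listings.** Choose an index $i$ of $T$ as the *root*. Give each index $j$ a weight vector $\omega_j\in\mathbb R_{\ge0}^V$. Write $u$ for the value of the root, $\mathbf v$ for the other values, and $\omega(u,\mathbf v)$ for the product of their weights. Define

$$T^\omega_u(\mathbf v)=T(u,\mathbf v)\,\omega(u,\mathbf v),\qquad Z_u=\sum_{\mathbf v}K(u,\mathbf v)\,\omega(u,\mathbf v).$$

We call $Z_u$ the *mass*. An *$\eta$-listing* consists of vectors $y_u$, each with $O(1/\eta)$ nonzero entries, such that

$$\|y_u-T_u^\omega\|_\infty\le\eta Z_u\quad\text{for all }u\in V.\tag{2}$$

Listings pass easily through activations and products. The difficulty is the sum rule, where many small entries can add up to a large one.

**Summation by random weights.** Suppose we want $\sum_wa_w$, where $|a_w|\le g_w$ and $\sum_wg_w\le1$. Let $\varphi(t)=6t(t-1)(2-t)$ on $[1,2]$ and $\varphi(t)=0$ elsewhere, so that $\int\varphi(t)\,dt/t=1$. For independent uniform $U_w\in(0,1]$, put

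$$Y=\sum_w\varphi\!\left(\frac{g_w}{U_w}\right)\frac{a_w}{U_w}.\tag{3}$$

Substituting $t=g_w/U_w$ gives $\mathbb EY=\sum_wa_w$. Only nodes that become heavy under the weights $1/U_w$ contribute, so listings can evaluate $Y$. The same random weights serve all roots. The numbers $g_w$ come from a *guide*, a matrix derived from the envelope in Lemma 4. Algorithm 1 gives the procedure, whose parameters are set in Lemma 6.

---

**Algorithm 1** Listing the sum of an expression $S$ over one index.

1. Construct a guide $\Gamma$ and estimates $z_u$ of its row sums.
2. For each level $m=1,\dots,m_*$, run $N_m$ independent trials:
   - Draw the numbers $U_w$ and random subsets $V_s\subseteq V$.
   - Recursively list $\Gamma$ and $S$ under each weight $\mathbf 1[w\in V_s]/U_w$.
   - For each root, evaluate (3) at precisions $2^{-m}$ and $2^{-m+1}$, and record the difference.
3. Add the level averages, multiply by $z_u$, and keep the largest entries.

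---

**Time complexity analysis.** Up to logarithmic factors, a trial at level $m$ costs $\tau4^m$ and returns a difference of size $2^{-m}$. About $4^{-m}\eta^{-2}$ trials therefore suffice. Every level costs $\tilde O(\tau\eta^{-2})$, which is the bound assumed for the recursive calls. This is why the exponent of $\eta$ does not grow with depth.

## 4 Theoretical Analysis

We state the general guarantee, its consequences for GNNs, and its limits. The proofs are in Appendix A. The notation $\tilde O$ hides a constant and a power of $\log(n/(\varepsilon\delta))$. In Theorem 1, these depend only on the syntax of the expression, its exponents $\theta$ and the cost of evaluating its activations.

**Theorem 1** *Fix an expression $T$ with one index and envelope $K$. For $\varepsilon,\delta\in(0,1/2)$, a randomized algorithm running in time $\tilde O(\tau\varepsilon^{-2})$ returns $\hat T\in\mathbb R^V$ such that, with probability at least $1-\delta$,*

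$$|\hat T(u)-T(u)|\le\varepsilon K(u)\quad\text{for all }u\in V.$$

**Remark 1.** The subexpressions may have any fixed number of indices and may be dense. Activations may inspect node features and adjacencies inside their tuple. They need not be smooth or monotone.

**Theorem 2** *Fix one of the following networks, with activations that can be evaluated in polylogarithmic time. On every graph without isolated nodes, one can compute in time $\tilde O((n+e)\varepsilon^{-2})$ a vector $\hat y$ that satisfies the stated bound with probability at least $1-\delta$.*

*(a) **Distance-enhanced GNNs.** Let $y$ be the layer (1), with $f$ being $L$-Lipschitz and $f(0)=0$. Then $\|\hat y-y\|\le\varepsilon L(k+1)\|x\|$, in the $\ell_2$ norm if $M=\tilde A$ and in the $\ell_\infty$ norm if $M=W$. For $M=W$ and input features in $[-1,1]$, any fixed stack of such layers and Lipschitz node-wise maps admits $\|\hat y-y\|_\infty\le\varepsilon$.*

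*(b) **Spectral distances.** Let $y_u=\sum_v\sigma(g(\tilde A)_{uv})x_v$, where $\sigma'$ is $L$-Lipschitz and the polynomial $g$ is bounded by $1$ in absolute value on $[-1,1]$. Then $\|\hat y-y\|_\infty\le\varepsilon L\|x\|_\infty$. If $g$ is part of the input, the time is multiplied by $1+\deg g$.*

*(c) **Subgraph GNNs.** Let $h^{(0)}_{u,v}=(x_v,\mathbf 1[u=v])$ and*
$$h^{(l+1)}_{u,v}=\phi_l\Big(h^{(l)}_{u,v},\sum_wW_{vw}h^{(l)}_{u,w}\Big)$$
*with Lipschitz maps $\phi_l$. Let $y_v$ be a coordinate of $\sum_uh_{u,v}$ at the last layer. Then $\|\hat y-y\|_\infty\le\varepsilon$.*

*(d) **PPGNs of order $r\ge2$.** Let each input channel have the form $b(\mathbf v)\prod_{l=2}^rM_l(v_{p(l)},v_l)$. Here $p(l)<l$, $M_l\in\{I,W,J/n\}$, and $b:V^r\to[-1,1]$ is computable in polylogarithmic time. Let the layers apply entrywise Lipschitz maps that vanish at zero, and products*
$$X'(\mathbf v)=\sum_w\prod_{l=1}^rX_l(v_1,\dots,v_{l-1},w,v_{l+1},\dots,v_r).$$
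*Let $y_u=\sum_{v_2,\dots,v_r}X(u,v_2,\dots,v_r)$ for a final channel $X$. Then $\|\hat y-y\|_\infty\le\varepsilon$.*

**Remark 2.** Part (a) gives the guarantee that SDE-GNN was designed to achieve. In (c), the output is a sum over all $n$ marked graphs, so the error is $\varepsilon$ on a quantity that can have size $n$. Whenever $\|\hat y-y\|_\infty\le\varepsilon$, nodes that the exact network separates by more than $2\varepsilon$ remain separated, also across different graphs.

The *Orthogonal Vectors Hypothesis* (OVH) concerns deciding whether two lists of $s$ vectors in $\{0,1\}^d$, with $d=\lceil\log^2s\rceil$, contain an orthogonal pair, one vector from each list. It states that no bounded-error algorithm does so in time $O(s^{2-\gamma})$ for any $\gamma>0$. It follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005).

**Theorem 3** *The following hold for algorithms with success probability at least $2/3$.*

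*(a) There is a fixed normalized expression such that, for $\sqrt{\ln n/n}\le\varepsilon\le1/12$, the guarantee of Theorem 1 requires $\Omega(n\varepsilon^{-2})$ calls to its activation, when the activation is a black box.*

*(b) Assume OVH. Let $0<\lambda\le1$, $0\le\alpha\le\lambda$, $\lambda-\alpha<1$ and $\gamma>0$. On graphs with $O(n\log^2n)$ edges, the layer*
$$y_u=\sum_v\operatorname{ReLU}(W^3_{uv}-W^2_{uv})^\lambda\,x_v,\qquad x\in\{0,1\}^V,$$
*cannot be computed to $\ell_\infty$ error $n^{-\alpha}$ in time $O(n^{2-\lambda+\alpha-\gamma})$.*

*(c) Assume the randomized Exponential Time Hypothesis. Then Theorem 1 fails if the envelope of every product is defined as $K_1K_2$.*

**Remark 3.** With $\lambda=\alpha=1$, part (b) says that one ReLU layer needs essentially quadratic time at error $1/n$. With $\alpha=0$, it says that every Hölder exponent below $1$ rules out constant additive error in near-linear time.

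## 5 Conclusion

Fixed normalized Lipschitz GNNs with pair or tuple states can be approximated at every node in time nearly linear in the graph. The reason is that weighted heavy entries can be propagated through activations, products and sums. This gives distance-enhanced message passing a scalable evaluation with a worst-case guarantee, and the same algorithm covers normalized PPGNs of every fixed order.

## References

- Andoni, Krauthgamer, Onak. Streaming algorithms via precision sampling. FOCS 2011.
- Anonymous. Towards scalable distance-enhanced graph neural network. Manuscript.
- Bevilacqua et al. Equivariant subgraph aggregation networks. ICLR 2022.
- Braverman, Ostrovsky. Zero-one frequency laws. STOC 2010.
- Charikar, Chen, Farach-Colton. Finding frequent items in data streams. TCS, 2004.
- Chen, Huang, Kanj, Xia. Strong computational lower bounds via parameterized complexity. JCSS, 2006.
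- Cohen. Size-estimation framework with applications to transitive closure and reachability. JCSS, 1997.
- Ding, Rabbani, An, Wang, Huang. Sketch-GNN: Scalable graph neural networks with sublinear training complexity. NeurIPS 2022.
- Duffield, Lund, Thorup. Priority sampling for estimation of arbitrary subset sums. JACM, 2007.
- Geerts, Reutter. Expressiveness and approximation properties of graph neural networks. ICLR 2022.
- Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.
- Jayram, Woodruff. The data stream space complexity of cascaded norms. FOCS 2009.
- Kanatsoulis, Choi, Jegelka, Leskovec, Ribeiro. Learning efficient positional encodings with graph neural networks. ICLR 2025.
- Larsen, Nelson, Nguyễn, Thorup. Heavy hitters via cluster-preserving clustering. FOCS 2016.
- Li, Wang, Wang, Leskovec. Distance encoding: Design provably more powerful neural networks for graph representation learning. NeurIPS 2020.
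- Liang, Song, Wang, Yang, Yang. Sketching transformed matrices with applications to natural language processing. arXiv:2002.09812, 2020.
- Maron, Ben-Hamu, Serviansky, Lipman. Provably powerful graph networks. NeurIPS 2019.
- Pagh. Compressed matrix multiplication. ACM TOCT, 2013.
- Peltonen, Bilgi, Atasu. Random probing for structural self-interactions in graph neural networks. arXiv:2610.18164, 2026.
- Roditty, Vassilevska Williams. Fast approximation algorithms for the diameter and radius of sparse graphs. STOC 2013.
- Syed, Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. ICML 2023.
- Velingker, Sinop, Ktena, Veličković, Gollapudi. Affinity-aware graph networks. NeurIPS 2023.
- Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. TCS, 2005.
- Zhang, Luo, Wang, He. Rethinking the expressive power of GNNs via graph biconnectivity. ICLR 2023.
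- Zhang, Zhao, Maron. On the expressive power of spectral invariant graph neural networks. ICML 2024.

## A Proofs of Theorems

We begin with conventions and six lemmas, and then prove the theorems.

An expression is *listable at $i$* if, for all weights and all $\eta,\delta\in(0,1/2)$, an $\eta$-listing with root $i$ can be computed with probability at least $1-\delta$ in time $\tilde O(\tau\eta^{-2})$. An *estimate* of $Z\ge0$ is a number in $[Z,CZ]$, for a known constant $C$ depending only on the syntax of the expression. Every subroutine call uses fresh randomness. Running times are polylogarithmic in $1/\delta$, so we can afford union bounds over polynomially many calls.

**We may assume that the factors of every product share only the pivot.** Otherwise, rename the other shared indices of $T_2$ to fresh copies and multiply. Then multiply by the indicator that each copy equals its original, which is an activation with $L=1$. Finally, sum over the copies. Both the value and the envelope are those of the original product. After this reduction, the product rule is symmetric and has envelope $K_1K_2$.

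**Lemma 1** *If $\|y-T_u^\omega\|_\infty\le\eta Z_u$, then keeping only the $\lceil1/\eta\rceil$ entries of $y$ of largest magnitude gives error at most $3\eta Z_u$.*

*Proof.* Suppose entry $\mathbf v$ is dropped. Since $\|T_u^\omega\|_1\le Z_u$, some kept entry has true magnitude at most $\eta Z_u$. Hence $|y(\mathbf v)|\le2\eta Z_u$ and $|T_u^\omega(\mathbf v)|\le3\eta Z_u$. ∎

To prove listability, it therefore suffices to achieve error $O(\eta)Z_u$ within the time bound. We can then rescale $\eta$ and prune.

**Lemma 2** *Let $g\in\mathbb R_{\ge0}^V$ have sum at most $1$, and let $t_w=g_w/U_w$ with independent uniform $U_w\in(0,1]$. For every $\ell>0$,*
$$\Pr\Big[\sum_w\min(t_w,2)>\ell\Big]\le n\exp(3-\ell/2).$$

*Proof.* Integration gives $\mathbb E\min(t_w,2)=g_w(1+\ln(2/g_w))$. By concavity, these expectations sum to at most $\ln n+3$. Since $\exp(t/2)\le1+t$ on $[0,2]$, independence gives
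$$\mathbb E\exp\Big(\tfrac12\sum_w\min(t_w,2)\Big)\le\exp(\ln n+3).$$
Apply Markov's inequality. ∎

For the atoms we use CountSketch (Charikar et al., 2004) with fast recovery of heavy coordinates (Pagh, 2013; Larsen et al., 2016), in the following form. Write $\xi_{-s}$ for the vector $\xi$ with its $s$ entries of largest magnitude set to zero.

**Fact.** *For every $s$ and $\delta$, there is a random matrix $\Pi$ with $\tilde O(s)$ rows, generated in time $\tilde O(ns)$, and a decoder running in time $\tilde O(s)$ with the following property. For each fixed $\xi\in\mathbb R^n$, with probability at least $1-\delta$, the decoder maps $\Pi\xi$ to a sparse vector $\hat\xi$ with $\|\hat\xi-\xi\|_\infty\le s^{-1/2}\|\xi_{-s}\|_2$.*

**Lemma 3** *Every atom is listable at each of its indices. For a matrix atom $Q$ and $\omega\in\mathbb R^V_{\ge0}$, estimates of all entries of $|Q|\omega$ can be computed in time $\tilde O(\tau)$.*

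*Proof.* Vector atoms are explicit. The transpose of a matrix atom is an atom, and the root weight only rescales each row. So it suffices to treat rows under a column weight $\omega$.

For $Q=P^{\langle\theta\rangle}$, row $u$ of the weighted matrix is $\xi^{\langle\theta\rangle}$, where $\xi_v=P_{uv}\omega(v)^{1/\theta}$. Its mass is $\|\xi\|_\theta^\theta$. Take $s=\lceil\eta^{-2}\rceil$. The sketches of all these vectors are the rows of $P\operatorname{diag}(\omega^{1/\theta})\Pi^\top$, which costs $\tilde O(s)$ products with $P$.

Zero rows are recovered exactly. For the others, scale so that $\|\xi\|_\theta=1$. Entries of $\xi_{-s}$ have magnitude at most $s^{-1/\theta}$, so $\|\xi_{-s}\|_2^2\le s^{1-2/\theta}$. The Fact gives $\|\hat\xi-\xi\|_\infty\le\eta^{2/\theta}$. If $\theta\le1$, the error in $\hat\xi^{\langle\theta\rangle}$ is at most $2\eta^2$. If $\theta\ge1$, it is at most $4\eta$, because the signed power is $4$-Lipschitz on $[-2,2]$.

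For a distance indicator, list the $s=\lceil1/\eta\rceil$ nodes of largest weight in each ball, breaking ties by a fixed order. Every omitted node has weight at most $\eta Z_u$. The list at $u$ for one radius is obtained by merging the lists for the previous radius at $u$ and its neighbors. The total time is $\tilde O(\tau s)$.

For the second claim, let $Z_u=(|Q|\omega)_u>0$ and $g_w=|Q_{uw}|\omega(w)/Z_u$. Define $t_w$ as in Lemma 2. Then
$$\Pr[\max_wt_w>10]\le0.1,\qquad\Pr[\max_wt_w<1/3]=\prod_w\max(1-3g_w,0)\le\exp(-3).$$
Choose $\ell=O(\log n)$ so that the bound in Lemma 2 is at most $0.01$. With probability at least $0.8$, the maximum lies in $[1/3,10]$ and $\sum_wt_w\le5\ell$. In that case, the largest magnitude in a $1/(30\ell)$-listing under the weights $\omega(w)/U_w$ lies in $[Z_u/6,11Z_u]$. Six times the median of $O(\log(n/\delta))$ repetitions is an estimate for all $u$ simultaneously. If $Z_u=0$, the listing is zero. ∎

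A *chain of length $q\ge1$* is a matrix product $D_0|Q_1|D_1\cdots|Q_q|D_q$, where the $Q_l$ are matrix atoms and the $D_l$ are explicit nonnegative diagonal matrices. Chains and their sums are expressions that equal their own envelopes.

Let $S$ have root $i$ and another index $j$, whose value we denote by $w$. Given weights $\omega$ on the indices other than $j$, put
$$\kappa(u,w)=\sum_{\mathbf v}K_S(u,\mathbf v,w)\,\omega(u,\mathbf v).$$
A *guide* is a sum $\Gamma$ of $O(1)$ chains of bounded length such that $\kappa\le\Gamma\le C\kappa$ entrywise, for a constant $C$.

**Lemma 4** *For every expression, root and choice of weights, estimates of all masses can be computed in time $\tilde O(\tau)$. A guide can be constructed in the same time.*

*Proof.* Rename summed indices so that they are all distinct. The envelope expands into a nonnegative combination of $O(1)$ terms. Each term is a product of absolute values of atoms, summed over the indices that are no longer free. In each term, the matrix atoms form a tree on all the indices of that term. This follows by induction: an activation collects terms, a product glues two trees at one vertex, and a sum leaves the tree unchanged.

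To estimate a mass, eliminate the leaves of each tree until only the root remains. Each step multiplies $|Q|$ or $|Q|^\top$ by a nonnegative vector, and we replace the result by its estimate from Lemma 3. All quantities are nonnegative, so the final value lies between the true mass and a constant multiple of it.

To construct a guide, stop when only the path from $i$ to $j$ remains. Its vertices carry explicit nonnegative vectors. Summing over its interior vertices gives a chain whose length is that of the path. Add these chains over all terms. ∎

**Lemma 5** *An activation of expressions listable at $i$ is listable at $i$. If $T_1$ is listable at $i$ and $T_2$ is listable at the pivot $j$, then $T_1T_2$ is listable at $i$.*

*Proof.* For an activation, compute $\eta$-listings $y^1,\dots,y^c$ of the arguments. At a tuple of weight $\omega>0$, return
$$\omega\, f\big(u,\mathbf v;\ y_u^1(\mathbf v)/\omega,\dots,y_u^c(\mathbf v)/\omega\big).$$
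At a tuple of weight zero, return zero. The result vanishes outside the union of the supports, because $f(u,\mathbf v;0)=0$. Its error is at most $L\eta$ times the sum of the masses of the arguments, which is $\eta Z_u$.

For a product, root $T_2$ at $j$. Give $j$ weight $1$, keep the other weights, and compute estimates $z_w$ of the resulting masses. Let $b_w$ be the weighted slice of $T_2$ at $w$, divided by $z_w$, with $b_w=0$ if $z_w=0$. Then $\|b_w\|_\infty\le1$, and an $\eta$-listing gives $\hat b_w$ with $\|\hat b_w-b_w\|_\infty\le\eta$.

In $T_1$, replace $\omega_j(w)$ by $\omega_j(w)z_w$. Call the weighted slices $a_u$. Their masses are at most $CZ_u$, so $\|a_u\|_\infty\le CZ_u$, and an $\eta$-listing gives $\hat a_u$ with error at most $C\eta Z_u$. If $w$ is the value of the pivot in the tuple $(u,\mathbf v)$, then
$$(T_1T_2)^\omega_u(\mathbf v,\mathbf v')=a_u(\mathbf v)\,b_w(\mathbf v').$$
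Return $\hat a_u(\mathbf v)\hat b_w(\mathbf v')$. The error is at most
$$|\hat a-a||\hat b|+|a||\hat b-b|\le3C\eta Z_u.$$
There are $O(\eta^{-2})$ nonzero products per root, and $n\le\tau$, so the time bound holds. ∎

**Lemma 6** *Let $T$ be the sum of $S$ over an index $j\ne i$. Suppose that $S$ is listable at $i$, and that the guides given by Lemma 4 are listable at their row index. Then $T$ is listable at $i$.*

*Proof.* Given weights $\omega$, construct a guide $\Gamma$ and estimates $z_u$ of its row sums. Condition on their correctness. Since $Z_u=\sum_w\kappa(u,w)$, we have $z_u=\Theta(Z_u)$. Roots with $z_u=0$ receive the zero vector. For any other root $u$, put
$$g_w=\frac{\Gamma(u,w)}{z_u},\qquad a_w(\mathbf v)=\frac{S(u,\mathbf v,w)\,\omega(u,\mathbf v)}{z_u}.$$
Then $|a_w(\mathbf v)|\le g_w$ and $\sum_wg_w\le1$. We must approximate $\sum_wa_w(\mathbf v)$ to within $O(\eta)$ for all $u$ and $\mathbf v$.

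Let $\ell=\lceil C'\ln(n/(\eta\delta))\rceil$ for a sufficiently large constant $C'$. All calls below are made with failure probability $\exp(-\ell)$.

*Step 1: an unbiased estimator.* Draw independent uniform $U_w$, shared by all roots. Set
$$t_w=g_w/U_w,\qquad b_w(\mathbf v)=a_w(\mathbf v)/U_w,\qquad Y(\mathbf v)=\sum_w\varphi(t_w)b_w(\mathbf v).$$
For $0<g_w\le1$,
$$\int_0^1\varphi(g_w/s)\frac{ds}{s}=\int_{g_w}^\infty\varphi(t)\frac{dt}{t}=1.$$
If $g_w=0$, then $a_w=0$. Hence $\mathbb EY(\mathbf v)=\sum_wa_w(\mathbf v)$. Since $|b_w|\le t_w$, $\varphi\le3$ and $\varphi$ vanishes above $2$, we always have $|Y|\le6n$.

*Step 2: isolating the contributing nodes.* A few very large $t_w$ could dominate the mass and spoil a listing. To avoid them, draw subsets $V_1,\dots,V_{\ell^2}$, each containing every node independently with probability $1/\ell$. Call the draw *good* if the following hold for every root:

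1. $\sum_w\min(t_w,2)\le\ell$.
2. Every $w$ with $t_w\le2$ lies in some $V_s$ that contains no node $w'$ with $t_{w'}>2$.

Under the first condition, at most $\ell/2$ nodes have $t_{w'}>2$. A given $V_s$ then works for a given $w$ with probability at least $1/(2\ell)$. By Lemma 2 and a union bound, the draw is good except with probability $O(n^2\exp(-\ell/2))$.

*Step 3: evaluating $Y$ at precision $\beta\le1/2$.* For each $s$, give index $j$ the weight $\mathbf 1[w\in V_s]/U_w$. Put $\Lambda_s=\sum_{w\in V_s}t_w$. Under this weight, $\Gamma$ has mass $z_u\Lambda_s$. Under this weight together with $\omega$, $S$ has mass at most $z_u\Lambda_s$.

By Lemma 4, compute $\hat\Lambda_s\in[\Lambda_s,C\Lambda_s]$. Call $s$ *light for $u$* if $\hat\Lambda_s\le C\ell$. Compute $\beta/(C\ell)$-listings of $\Gamma$ and $S$, and divide them by $z_u$. If $s$ is light and $w\in V_s$, this gives values $\hat t_w$ and $\hat b_w(\mathbf v)$ with error at most $\beta$.

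For each $w$, use the first light $s$ with $w\in V_s$, and skip $w$ if there is none. Return $\sum_w\varphi(\hat t_w)\hat b_w(\mathbf v)$, clipped to $[-6n,6n]$. Unlisted entries contribute zero, so this vector is found by scanning the lists. The total time for all roots is $\tilde O(\tau\beta^{-2})$.

Suppose the draw is good and all calls succeed. A subset as in condition 2 has $\Lambda_s\le\ell$, so it is light. Hence every skipped node has $t_w>2$ and contributes nothing to $Y$. Any other node contributes to the exact or the computed sum only if $1/2\le t_w\le5/2$. By condition 1, there are at most $2\ell$ such nodes. Each has $|b_w|\le5/2$, and $\varphi$ is bounded and Lipschitz, so each contributes error $O(\beta)$. The same count gives $|Y|=O(\ell)$.

Write $\hat Y_m$ for the result at precision $2^{-m}$, and put $\hat Y_0=0$. On this event, we have shown that
$$\|\hat Y_m-Y\|_\infty\le C_1\ell\,2^{-m}\qquad(m\ge0)\tag{4}$$
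for a constant $C_1$.

*Step 4: multilevel averaging.* Let $m_*$ be the least integer with $\ell2^{-m_*}\le\eta$. For $1\le m\le m_*$, average
$$N_m=\lceil\ell^3m_*^2\,4^{-m}\eta^{-2}\rceil$$
independent copies of $\Delta_m=\hat Y_m-\hat Y_{m-1}$. The two terms of each copy use the same draw. Return $z_u$ times the sum of these averages.

A trial *fails* if its draw is not good or one of its calls fails. This has probability at most $\delta'=O((n^2+\ell^2)\exp(-\ell/2))$. The expectations of the $\Delta_m$ telescope, so (4) and the clipping give
$$\sum_m\mathbb E\Delta_m=\mathbb E\hat Y_{m_*}=\mathbb EY+O(\eta+n\delta').$$

For the analysis, let $\Delta_m'$ be $\Delta_m$ clipped entrywise to $\pm3C_1\ell2^{-m}$. By (4), the two agree unless the trial fails, so their expectations differ by $O(n\delta')$. By Hoeffding's inequality, each entry of the average of the $\Delta_m'$ is within $O(\eta/m_*)$ of its expectation, except with probability $2\exp(-\ell)$.

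There are $n^{O(1)}$ pairs $(u,\mathbf v)$, $m_*=O(\ell)$ levels and $O(\ell^5\eta^{-2})$ trials. For $C'$ large enough, we have $m_*n\delta'\le\eta$. Moreover, with probability at least $1-\delta/2$, no trial fails and all the Hoeffding bounds hold. The total error is then $O(\eta)z_u=O(\eta)Z_u$.

Finally, $4^{m_*}\le4\ell^2\eta^{-2}$, so the running time is
$$\sum_{m=1}^{m_*}N_m\,\tilde O(\tau4^m)=\tilde O(\tau\eta^{-2}).\qquad∎$$

### A.1 Proof of Theorem 1

We first show, by induction on the length, that chains are listable at their row index. Length $1$ follows from Lemmas 3 and 5. A chain of length $q\ge2$ has entries
$$\sum_wB(u,w)\,|Q_q(w,v)|\,D_q(v,v),$$
where $B$ is a chain of length $q-1$. The summand is listable by induction and Lemmas 3 and 5. Its tree is a path on which $u$ and $w$ are at distance $q-1$. For any weights, Lemma 4 therefore gives a guide that is a chain of length $q-1$, and this guide is listable by induction. Lemma 6 completes the induction step.

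Addition is an activation, so every guide is listable by Lemma 5.

We now use induction on the expression, for all choices of root at once. Atoms are covered by Lemma 3. Activations and products are covered by Lemma 5, where we take as $T_1$ a factor containing the root. Sums are covered by Lemma 6. Thus every expression is listable at each of its indices.

For an expression with one index and unit weights, the mass is $Z_u=K(u)$. An $\varepsilon$-listing is then the required vector, by (2). ∎

### A.2 Proof of Theorem 2

Fixed powers of $W$ and $\tilde A$, as well as $I$ and $J/n$, are atoms with $\tau=O(n+e)$. It remains to bound the envelopes. When an envelope is bounded by a constant, we divide $\varepsilon$ by that constant.

(a) The envelope is $L\sum_{i=0}^kM^i|x|$. The matrix $\tilde A$ has operator norm $1$ on $\ell_2$, and $W$ has operator norm $1$ on $\ell_\infty$. This proves the first claim. For a stack, write each coordinate of a node-wise map as $\phi(y)-\phi(0)+\phi(0)y_0$, where $y_0$ is an extra channel equal to $1$. This is an activation. By the closure properties in Section 3.1, every layer is normalized.

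(b) Put $P=g(\tilde A)$, and define $\psi$ by
$$\psi(t|t|)=\sigma(t)-\sigma(0)-\sigma'(0)t.$$
For $t\ne0$, we have $|\psi'(t|t|)|=|\sigma'(t)-\sigma'(0)|/(2|t|)\le L/2$. So $\psi$ is $L/2$-Lipschitz and vanishes at zero. Compute the terms $\sigma(0)Jx$ and $\sigma'(0)Px$ exactly. The remainder is $\sum_v\psi(P^{\langle2\rangle}_{uv})x_v$. Its envelope is at most $L\|x\|_\infty/2$, because $\sum_vP_{uv}^2\le\|P\|_2^2\le1$. A product with $P$ takes time $O((1+\deg g)(n+e))$.

(c) Run the network once without a mark, exactly, in time $O(n+e)$. Let $h_v^{(l)}$ be the resulting states and $m_v^{(l)}=\sum_wW_{vw}h_w^{(l)}$. Put $E^{(l)}(v,u)=h^{(l)}_{u,v}-h_v^{(l)}$. The only nonzero channel of $E^{(0)}$ is $I$, and
$$E^{(l+1)}(v,u)=\phi_l\Big(h_v^{(l)}+E^{(l)}(v,u),\ m_v^{(l)}+\sum_wW_{vw}E^{(l)}(w,u)\Big)-\phi_l\big(h_v^{(l)},m_v^{(l)}\big).$$
Each coordinate of this update is a tuple-dependent Lipschitz activation that vanishes at zero. By induction, all channels are normalized at $v$. The output is a coordinate of $nh_v+\sum_uE(v,u)$, whose first term is known exactly.

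(d) Each input channel is normalized at its first index, since multiplication by $b$ is an activation with $L=1$. Entrywise maps preserve this property. For a product layer, start from $X_2$, which is normalized at $v_1$. Multiply by $X_3,\dots,X_r$ with pivot $v_1$, and then by $X_1$ with pivot $w$. Each new factor is normalized at its pivot. The product, and its sum over $w$, are therefore normalized at $v_1$. Hence the output has bounded envelope. ∎

### A.3 Proof of Theorem 3

(a) Apply the activation $f(u,v;y)=b_{uv}y$, with $b_{uv}\in\{0,1\}$, to $J/n$, and sum over $v$. The envelope is $1$, and the output is the vector of row means of $b$.

Choose uniform signs $s_u\in\{\pm1\}$. Given the signs, let the $b_{uv}$ be independent with mean $1/2+3\varepsilon s_u$. By Hoeffding's inequality, every row mean is within $\varepsilon$ of its expectation, except with probability $2/n$. On this event, a correct output determines all the signs. For large $n$, the algorithm thus recovers them with probability at least $1/2$. By Fano's inequality, its queries carry at least $n/2-1$ bits of information about the signs.

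A query to a new entry has entropy at most one bit. Given the signs and the history, its entropy is $1-O(\varepsilon^2)$ bits. So each query carries $O(\varepsilon^2)$ bits, and $\Omega(n\varepsilon^{-2})$ queries are needed.

(b) We adapt the vector-coordinate graph of Roditty & Vassilevska Williams (2013). Consider an Orthogonal Vectors instance with two lists of size $s$. Put
$$\mu=\lceil3(4s(d+1))^\lambda s^{-\alpha}\rceil=\tilde O(s^{\lambda-\alpha}).$$
For large $s$ we have $\mu\le s$. Split the second list into $O(\mu)$ groups of at most $\lfloor s/\mu\rfloor$ vectors.

For each group, build a graph as follows.

- Create a set $X$ with one node for each vector of the first list.
- Create a set $Y$ of $s$ nodes that contains at least $\mu$ copies of each vector of the group, and no other vectors.
- Create a node for each coordinate in use, joined to the nodes of $X\cup Y$ that have a $1$ there.
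- Give each $v\in Y$ a private neighbor $v'$.
- Join one hub to all of $X$ and to all the nodes $v'$.

This graph has $n=\Theta(s)$ nodes, with $n\ge s$, and $O(sd)$ edges. Let $x$ be the indicator of $Y$.

Take $u\in X$ and $v\in Y$. The only walk of length three from $u$ to $v$ passes through the hub and $v'$, so
$$W^3_{uv}=\frac1{4s\deg u}.$$
If the two vectors are orthogonal, then $W^2_{uv}=0$. Otherwise they share a coordinate node of degree at most $2s$, so $W^2_{uv}\ge1/(2s\deg u)>W^3_{uv}$. Therefore $y_u=0$ if $u$ has no orthogonal partner in the group. If it has one, then
$$y_u\ge\mu\,(4s(d+1))^{-\lambda}\ge3n^{-\alpha}.$$

Error $n^{-\alpha}$ distinguishes these cases. Running the supposed algorithm $O(\log s)$ times per group, with majority votes, solves the instance in time $\tilde O(s^{2-\gamma}+s^{1+\lambda-\alpha})$. This contradicts OVH.

(c) For fixed $r$, consider
$$T(v_1)=\sum_{v_2,\dots,v_r}\prod_{a<b}A(v_a,v_b).$$
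Under the modified rule, its envelope equals $T$. Taking $\varepsilon=1/3$ would then detect $r$-cliques in randomized time $\tilde O(n+e)$ for every fixed $r$. By the standard reduction to clique (Chen et al., 2006), this contradicts the randomized Exponential Time Hypothesis. ∎

## B Limitation

Our results are asymptotic, are stated in the real-arithmetic model, and are not accompanied by experiments. The power of the logarithm grows with the depth of the expression, and the envelope contains products of Lipschitz constants. For unnormalized networks, Theorem 1 still holds, but the envelope may be much larger than the output. The algorithm preserves distinctions whose margin exceeds its error. It does not reproduce the exact colors of a Weisfeiler-Lehman test.
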